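\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Sparsity implies decay and nearly linear scaling for density matrices of short-range Hamiltonians in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix with exponential decay has few significant elements in each row. We prove a converse for density matrices. Let the Hamiltonian and the overlap matrix be real symmetric matrices of size $n$, with exponential decay with respect to a distance function of polynomial growth. Let $\lambda$ be a lower bound for the scaled gap or temperature and for the reciprocal condition number of the overlap matrix. Suppose that each row of the density matrix has at most $\kappa$ elements larger than $(\varepsilon\lambda)^a$, at unknown positions, where $a$ depends only on the decay and growth constants. We show that the density matrix is then within $\varepsilon$, in the spectral norm, of a matrix whose range is polynomial in $\kappa$ and $\log(1/(\varepsilon\lambda))$. Given $\kappa$ and $\lambda$, it can be computed to this accuracy in $n\,\mathrm{poly}(\kappa,\log(1/(\varepsilon\lambda)))$ operations by solving independent local least squares problems. The results also hold for other functions that are analytic in sectors, such as inverse roots. We give a model problem that satisfies the assumptions, although Chebyshev expansion, second-order purification and the submatrix method all lose locality on it. The degrees of our polynomials are large and depend on the growth exponent.
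\end{abstract}

\section{Introduction}\label{sec:intro}

The central task of linear scaling electronic structure theory is to compute the density matrix $D=\theta(\mu I-F)$ of a Hamiltonian $F$, or its counterpart at positive temperature \cite{Goedecker}. The usual justification is a chain of implications. A gap or a positive temperature gives exponential decay. Decay gives at most $\kappa$ significant elements per row \cite{RAKR}. Such matrices can be multiplied cheaply, and $D$ is obtained from a sequence of products.

Artemov \cite{Artemov} analyzed the multiplication step. For matrices with exponential decay with respect to a distance function of polynomial growth, he estimated the errors of truncated multiplication, of the \textit{SpAMM} algorithm \cite{CB}, and of their combination. That analysis needs the factors of every product to have decay with constants independent of the matrix size $n$.

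The size of the answer, however, is determined by $\kappa$, which can be much smaller than the gap suggests. This happens in crystals with a small indirect gap \cite{CFOT} and in disordered insulators \cite{AG}. When the gap is small, $F$ and $D$ may both be sparse while the intermediate matrices have no uniform decay at all. It is therefore natural to ask whether sparsity of the result is by itself enough for linear scaling.

We show that it is, up to logarithmic factors, for inputs in the class considered in \cite{Artemov}. Let $\lambda$ be a lower bound for the scaled gap or temperature and for the reciprocal condition number of the overlap matrix. Assume that no row of $D$ has more than $\kappa$ elements above $(\varepsilon\lambda)^a$, where $a$ is a constant. Nothing is assumed about the positions of these elements. Then the following statements hold with error $\varepsilon$, for a radius polynomial in $\kappa$ and $\log(1/(\varepsilon\lambda))$.
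\begin{enumerate}
\item \emph{Decay.} The matrix $D$ vanishes beyond this radius.
\item \emph{Nearsightedness.} If two systems both satisfy the assumptions and coincide within this radius of an index, their density matrices have the same column at that index.
\item \emph{Linear scaling.} Given $\kappa$ and $\lambda$, each column of $D$ can be computed from the input within this radius, with work polynomial in $\kappa$ and $\log(1/(\varepsilon\lambda))$.
\end{enumerate}
Apart from setting the threshold, $\lambda$ enters only through its logarithm, so it may vanish like any power of $1/n$. In that regime, polylogarithmic work per column is possible at all inverse polynomial accuracies exactly when the rows have polylogarithmically many elements above all inverse polynomial thresholds (Corollary~\ref{cor:main}).

The three statements come from one uniqueness lemma. The matrix $D$ satisfies linear equations in every ball. These have many solutions, since the boundary values are unknown, but any two \emph{sparse} solutions nearly agree at the center. The reason is that the numerical rank of their difference in a smaller ball is controlled by the number of its significant rows on the boundary of that ball. For a sparse matrix, the rank in turn controls the number of significant rows inside the ball. A single significant row at the center would force this number to grow faster than the volume.

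\paragraph{Related work}
Decay bounds for matrix functions go back to Demko, Moss and Smith \cite{DMS}. Benzi, Boito and Razouk \cite{BBR} bound the decay length of the density matrix in terms of the inverse gap or inverse temperature. Better rates are known for point defects \cite{OTC}, for crystals with an indirect gap \cite{CFOT}, and under Anderson localization \cite{AG}. The nearsightedness principle is due to Kohn \cite{Kohn}, see also \cite{PK}. These works deduce locality from spectral or structural information about the Hamiltonian. Here it is deduced from a count of the elements of the result.

Polynomial expansions \cite{Goedecker}, purification \cite{Niklasson,AR} and submatrix methods \cite{Yang} have general cost bounds that are polynomial in $1/\lambda$. Pole expansions \cite{HHT,LLYE} need a number of poles that is only logarithmic in $1/\lambda$, but classical selected inversion costs $O(n^{3/2})$ per pole in two dimensions and $O(n^2)$ in three. Etter's incomplete version \cite{Etter} scales linearly when the individual resolvents decay. For banded matrices, hierarchical methods already achieve nearly linear cost with small gaps \cite{KS}. The eigensolver of \cite{HNP} requires localized eigenvectors. Park and Nakatsukasa \cite{PN} recover a sparse matrix function with unknown pattern from its products with a few vectors, which leaves the cost of those products.

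Several of our ingredients are known. Rational approximation is a standard source of numerical rank bounds \cite{BT,BCKS}. The incompatibility of sparsity and low rank underlies \cite{CSPW}. Local least squares fitting is used for sparse approximate inverses \cite{GH}, and for the inverse itself our conclusions are elementary, because a small residual implies a small error. That argument does not extend to a rational approximation of degree $m$ by clearing denominators. The denominator can have condition number $\lambda^{-\Theta(m)}$, which overwhelms the accuracy of the approximation.

\paragraph{Outline and structure}
Section~\ref{sec:alg} describes the setting and the algorithm. Section~\ref{sec:error} states the uniqueness lemma and the three theorems. Section~\ref{sec:model} compares methods on a model problem, and Section~\ref{sec:discussion} discusses limitations. The proofs are collected in Appendix~\ref{sec:proofs}.

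\section{The local fitting algorithm}\label{sec:alg}

\subsection{Matrices and functions}

Let $d$ be a pseudo-metric on $\{1,\dots,n\}$ and let $N(i,R)=\{j:d(i,j)\le R\}$. We assume throughout that, for some $\beta,\gamma\ge1$,
\begin{equation}\label{eq:growth}
|N(i,R)|\le\gamma R^\beta\qquad\text{for all $i$ and all $R\ge1$.}
\end{equation}
A matrix $X$ has \emph{range} $\ell$ if $X_{ij}=0$ whenever $d(i,j)>\ell$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

\begin{definition}\label{def:adm}
Let $0<\lambda\le1/4$ and let $\Sigma\subset[-1,1]$ be closed. A problem $(H,S,f)$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item The matrices $H$ and $S$ are real symmetric, and $|H_{ij}|,|S_{ij}|\le ce^{-\alpha d(i,j)}$ with constants $c,\alpha>0$.
\item We have $\lambda I\preceq S\preceq I$, and the eigenvalues of $\hat H=S^{-1/2}HS^{-1/2}$ lie in $\Sigma$.
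\item The function $f$ is real on $\Sigma$. It is analytic, with $|f|\le2$, on the union of the open discs with centers $x\in\Sigma$ and radii $\frac12\max(|x|,\lambda)$.
\end{enumerate}
The matrix to be computed is $D=S^{-1/2}f(\hat H)S^{-1/2}$.
\end{definition}

In electronic structure calculations, $S$ is the overlap matrix and $H$ is a scaled version of $F-\mu S$. The main examples are as follows.
\begin{itemize}
\item At zero temperature, $\Sigma=\{x:\lambda\le|x|\le1\}$, and $f$ is one in the left half-plane and zero in the right half-plane.
\item At temperature $T\ge\lambda$, we take $f(z)=(1+e^{z/T})^{-1}$ and $\Sigma=[-1,1]$, so no gap is needed. On the discs, either $|\operatorname{Im}z|\le\pi T/2$ or $|\operatorname{Re}z|>\pi T/2$, which gives $|f|\le2$.
\item With $S=I$, the definition covers $(\lambda/z)^p$ for $0<p\le1$ and $\log z/\log\lambda$ on $\Sigma=[\lambda,1]$. It also covers $e^{-z/\lambda}$ on $\Sigma=[0,1]$.
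\end{itemize}

\begin{definition}
For an integer $\kappa\ge1$, a matrix is \emph{$(\kappa,\tau)$-sparse} if each of its rows has at most $\kappa$ elements of magnitude greater than $\tau$.
\end{definition}

We fix an integer $k>\beta$, take a threshold $0<\tau\le\lambda^6$, and set
\[
\nu=2^{-k},\qquad L=\log_2(1/\tau),\qquad K=L/\lambda .
\]
Constants denoted by $C$, and those hidden in $O(\cdot)$, depend only on $c,\alpha,\beta,\gamma$ and $k$.

\subsection{The local equations}

We approximate $f$ on $\Sigma$ by a pole expansion $\sum_{l=1}^m w_l/(x-z_l)$ with $m=O(L^2)$. We also replace $H$ and $S$ by truncations $H_0$ and $S_0$ of integer range $\rho=O(L)$, $\rho\ge1$. Both steps are made precise in Lemma~\ref{lem:prep}. Put $A_l=H_0-z_lS_0$.

Then $D\approx\sum_l w_lA_l^{-1}$, and $HDS=SDH$ holds exactly. For a coordinate projector $\Pi$ and trial matrices $X,X_1,\dots,X_m$, we measure the violation of these relations by the residuals
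\begin{equation}\label{eq:res}
E_{\rm c}=\Pi(H_0XS_0-S_0XH_0)\Pi,\qquad
E_l=\Pi(A_lX_l-w_lI),\qquad
E_{\rm s}=X-\sum_{l=1}^mX_l .
\end{equation}
Algorithm~\ref{alg:fit} makes these residuals small in a ball. It imposes no boundary condition on the $X_l$, and the $X_l$ need not decay. Only $X$ is required to have short range.

To specify the radii, consider the positive integers $b$ that satisfy
\begin{equation}\label{eq:b}
2\gamma\,\bigl(2(k+1)\rho b\bigr)^\beta\Bigl(\frac{7\kappa m}{b}\Bigr)^k<1 .
\end{equation}
The left side decreases to zero as $b$ grows, since $k>\beta$. Let $s(\kappa)=2\rho b$ for the least such $b$. Then
\begin{equation}\label{eq:s}
\kappa\le s(\kappa)\le C(\kappa L^3)^{k/(k-\beta)} .
\end{equation}

\begin{algorithm}[ht]
\caption{Local fitting}\label{alg:fit}
\begin{algorithmic}[1]
\REQUIRE $H_0$, $S_0$, the poles $z_l$ and weights $w_l$, and $\kappa$, $\lambda$, $\tau$
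\ENSURE $D_{\rm out}$
\STATE $\kappa\leftarrow\min(\kappa,\kappa_0)$, with $\kappa_0$ from Lemma~\ref{lem:prep}
\STATE $\ell=2(k+1)s(\kappa)+2\rho$, \quad $\kappa_1=\lceil\gamma\ell^\beta\rceil$, \quad $R=(k+1)s(\kappa_1)$, \quad $\xi=2^{-\lceil\nu L\rceil}$
\FOR{$i=1$ \TO $n$, independently}
\STATE Let $\Pi$ project onto the indices in $N(i,R)$, and let $B=N(i,R+\rho)$.
\STATE Minimize $\|E_{\rm c}\|_F^2+\|E_{\rm s}\|_F^2+\sum_l\bigl(\|E_l\|_F^2+\xi^2\|X_l\|_F^2\bigr)$ over complex $X_l$ and real symmetric $X$ of range $\ell$, all vanishing outside $B\times B$.
\STATE Round column $i$ of $X$ to absolute accuracy $\tau$ and store it as column $i$ of $D_{\rm out}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computational model}

We count operations on words of $O(\log n)$ bits, so the cost of high precision is included. We assume that $N(i,R)$ can be listed in time polynomial in $R$, and that an element of $H$ or $S$ can be obtained to $O(L)$ bits in time polynomial in $L$. The poles and weights do not depend on the matrices and are treated as input. For the examples above, they can be computed once in time polynomial in $L$.

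\section{Error estimate}\label{sec:error}

The first lemma collects standard approximations.

\begin{lemma}\label{lem:prep}
Let $(H,S,f)$ be admissible and let $0<\tau\le\lambda^6$.
\begin{enumerate}
\item[(a)] There are $m=O(L^2)$ poles and weights with $O(L)$ bits, depending only on $f,\Sigma,\lambda,\tau$, such that $|z_l|\le2$, $|w_l|\le1$, $\operatorname{dist}(z_l,\Sigma)\ge\lambda/20$, and
\[
\Bigl|f(x)-\sum_l\frac{w_l}{x-z_l}\Bigr|\le\tau\qquad\text{for all }x\in\Sigma .
\]
\item[(b)] For a suitable $\rho=O(L)$, dropping the elements beyond distance $\rho$ and rounding the others to $O(L)$ bits gives $\|H-H_0\|\le\tau$ and $\|S-S_0\|\le\tau$.
\item[(c)] We have $\|A_l^{-1}\|\le40\lambda^{-2}$ and $\|D-\sum_lw_lA_l^{-1}\|\le K^C\tau$.
\item[(d)] There is an integer $\kappa_0\le K^C$, independent of the matrices, with the following property. If $D$ is $(\kappa,\tau)$-sparse, then $\|D-\tilde D\|\le K^C\tau$ for a real symmetric matrix $\tilde D$ with at most $\min(\kappa,\kappa_0)$ nonzeros per row.
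\end{enumerate}
\end{lemma}

The second lemma is the main tool. Its hypotheses are those satisfied by the difference of two sparse trial solutions with small residuals \eqref{eq:res}.

\begin{lemma}[Uniqueness of sparse solutions]\label{lem:key}
Let $H_0,S_0$ be real symmetric, of range $\rho\ge1$ and norm at most $2$, and let $A_l=H_0-z_lS_0$ be invertible for $l=1,\dots,m$. Let $Z$ be real symmetric with at most $\kappa$ nonzeros per row, and let $Z_1,\dots,Z_m$ be complex matrices. Suppose that
\[
m,\ \kappa,\ \|Z\|,\ \|Z_l\|,\ \|A_l^{-1}\|\le M,\qquad S_0\succeq M^{-1}I .
\]
Let $b$ satisfy \eqref{eq:b} and put $s=2\rho b$. Let $\Gamma$ consist of one or two indices, and let $\Pi$ project onto the indices within distance $(k+1)s$ of $\Gamma$. If, for some $\delta>0$ and all $l$,
\begin{equation}\label{eq:hom}
\|\Pi(H_0ZS_0-S_0ZH_0)\Pi\|\le\delta,\qquad
\|\Pi A_lZ_l\|\le\delta,\qquad
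\Bigl\|Z-\sum_lZ_l\Bigr\|\le\delta,
\end{equation}
then $|Z_{ij}|<100M^5\delta^\nu$ for all $i,j$ within distance $s$ of $\Gamma$.
\end{lemma}

Comparing $D$ with a copy of itself in which some signs are reversed shows that its significant elements cannot lie far from the diagonal.

\begin{theorem}[Sparsity implies decay]\label{thm:decay}
Let $(H,S,f)$ be admissible, let $0<\tau\le\lambda^6$, and let $D$ be $(\kappa,\tau)$-sparse. Then there is a real symmetric matrix $\bar D$ of range $C(\kappa L^3)^{k/(k-\beta)}$ such that
\[
\|D-\bar D\|\le K^C\tau^\nu .
\]
\end{theorem}

The power of $1/\lambda$ appears here in the error, where a polynomially smaller threshold absorbs it. In the classical bounds it appears in the range. Taking $k$ large makes the range almost linear in $\kappa$, at the price of a smaller exponent $\nu$.

Next we compare two different systems. Let $e_i$ denote the $i$-th coordinate vector.

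\begin{theorem}[Sparsity implies nearsightedness]\label{thm:near}
Let $(H,S,f)$ and $(H',S',f)$ be admissible with the same $\lambda$, $\Sigma$ and constants. Let $0<\tau\le\lambda^6$, and let both $D$ and $D'$ be $(\kappa,\tau)$-sparse. Suppose that the principal submatrices of $H-H'$ and $S-S'$ on $N\bigl(i,C(\kappa L^3)^{k/(k-\beta)}\bigr)$ vanish. Then
\[
\|(D-D')e_i\|\le K^C\tau^\nu .
\]
\end{theorem}

The two systems need not be close to each other outside the ball. Finally, we compare $D$ with the solution of the local least squares problem.

\begin{theorem}[Sparsity implies linear scaling]\label{thm:alg}
Let $(H,S,f)$ be admissible, let $0<\tau\le\lambda^6$, and let $D$ be $(\kappa,\tau)$-sparse. Then the output of Algorithm~\ref{alg:fit} satisfies
\[
\|D-D_{\rm out}\|\le K^C\tau^{\nu^2}.
\]
Column $i$ is computed in at most $(\kappa L)^C$ operations, from the elements of $H$ and $S$ within distance $(\kappa L)^C$ of $i$.
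\end{theorem}

In terms of a target accuracy, the results take the following form.

\begin{corollary}\label{cor:main}
There is a constant $a=a(c,\alpha,\beta,\gamma,k)$ with the following properties.
\begin{enumerate}
\item[(a)] For $0<\varepsilon<1$ and $\tau=(\varepsilon\lambda)^a$, the errors in Theorems~\ref{thm:decay}--\ref{thm:alg} are at most $\varepsilon$. In particular, if the problem is admissible and $D$ is $(\kappa,\tau)$-sparse for a given $\kappa$, then $D$ can be computed with error $\varepsilon$ in
\[
n\Bigl(\kappa\log_2\frac1{\varepsilon\lambda}\Bigr)^{C}\quad\text{operations.}
\]
\item[(b)] Consider a sequence of admissible problems of size $n$ with fixed $c,\alpha,\beta,\gamma$ and with $\lambda\ge n^{-q_0}$ for a fixed $q_0$. The following are equivalent, with polylogarithmic bounds that may depend on $q$.
\begin{enumerate}
\item[(i)] For every $q>0$, the matrix $D_n$ is $(\operatorname{polylog}n,\,n^{-q})$-sparse.
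\item[(ii)] For every $q>0$, the matrix $D_n$ can be computed with error $n^{-q}$ using $\operatorname{polylog}n$ operations for each column.
\end{enumerate}
\end{enumerate}
\end{corollary}

\section{Results on a model problem}\label{sec:model}

\subsection{Comparison with the standard methods}

Let $n=2p$ with $p\ge3$, and define a symmetric tridiagonal $p\times p$ matrix $G$ by
\begin{equation}\label{eq:G}
4x^TGx=(x_0/p-x_1)^2+\sum_{j=1}^{p-2}(x_j-x_{j+1})^2+x_{p-1}^2 .
\end{equation}
Clearly $G\preceq I$. Each of $x_0/p,x_1,\dots,x_{p-1}$ is a sum of at most $p$ of the expressions that are squared in \eqref{eq:G}. Hence $\|x\|^2\le4p(p^2+p)x^TGx$, and $G\succeq n^{-3}I$. At zero temperature, take $S=I$ and
\[
H=\begin{pmatrix}0&G\\G&0\end{pmatrix},\qquad\text{so that}\qquad
D=\frac12\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\]
Call the indices of the two blocks $u_0,\dots,u_{p-1}$ and $v_0,\dots,v_{p-1}$. Place them on a line, with $u_j$ at position $j$ and $v_j$ at position $j+1$.

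The matrix $H$ has range $2$, and the problem is admissible with $\lambda=n^{-3}$. Moreover, $\kappa=2$ at every threshold. Algorithm~\ref{alg:fit} therefore needs only $\operatorname{polylog}(n/\varepsilon)$ operations per column. The standard local methods behave differently.

\begin{proposition}\label{prop:model}
The following hold for this problem.
\begin{enumerate}
\item[(a)] Let $H_B$ be the principal submatrix of $H$ on $B=N(u_0,r)$, for an integer $1\le r<p$. For any function $g$ with $|g|\le1$, we have $|g(H_B)_{v_0u_0}|\le p^{-1/2}$, whereas $D_{v_0u_0}=-1/2$.
\item[(b)] Every polynomial $g$ of degree less than $p$ satisfies $\|g(H)-D\|>1/3$.
\item[(c)] Let $X_0=(I-H)/2$ and $X_{q+1}\in\{X_q^2,\,2X_q-X_q^2\}$. If $\|X_t-D\|\le1/4$, then some $X_q$ with $q<t$ differs in norm by more than $2^{-t-4}$ from every matrix of range $(p-2)/t$.
\end{enumerate}
\end{proposition}

Thus, for large $n$, the submatrix method is wrong until the ball covers the whole system, and a Chebyshev expansion needs degree $n/2$. By (c), second-order purification either takes $\Omega(\sqrt n)$ steps or passes through matrices without uniform exponential decay. In the latter case, the estimates of \cite{Artemov} do not apply.

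\subsection{Role of the assumptions}

The threshold has to decrease with $\lambda$. Let $G'$ be defined by \eqref{eq:G} without the last term. Its kernel is spanned by $\phi=(1,1/p,\dots,1/p)^T$, and by interlacing its other eigenvalues are at least $n^{-3}$. For $\mu=\lambda=n^{-3}/2$, the density matrices of $G-\mu I$ and $G'-\mu I$ are $0$ and $\phi\phi^T/\|\phi\|^2$. Both are $(1,1/p)$-sparse, and the Hamiltonians differ only in their last diagonal element. Yet the first diagonal elements of the density matrices differ by at least $1/2$. Sparsity at a threshold of order $\lambda^{1/3}$ therefore does not give nearsightedness. The same pair shows that Theorem~\ref{thm:near} needs both $D$ and $D'$ to be sparse.

A restriction on $f$ is also necessary. Let $U$ be the cyclic shift on $2p$ points, let $H=(U+U^T)/2$, and let $f$ be the Chebyshev polynomial of degree $p$. Then $f(H)=U^p$ has one nonzero per row, at the largest possible distance from the diagonal.

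\section{Discussion and concluding remarks}\label{sec:discussion}

For admissible problems, the work per column is at least the number of elements of that column above $\varepsilon$. We have shown that it is at most a polynomial in $\log(1/(\varepsilon\lambda))$ and in the largest number of elements above $(\varepsilon\lambda)^a$ in a column. In this sense, sparsity of the result is what decides whether linear scaling is possible.

The columns are computed independently. If each process owns a fixed number of indices, then after one exchange of neighboring input no further communication is needed. For fixed $\kappa$, $\lambda$ and spectral norm accuracy $\varepsilon$, the work and the data volume per process are bounded independently of $n$.

These are complexity results, and we do not claim that Algorithm~\ref{alg:fit} is competitive in practice. The polynomials have high degree, and our constant $a$ grows exponentially with $\beta$. The chemical potential and the bounds $\kappa$ and $\lambda$ must be supplied, and the algorithm does not verify them. We do not know whether the polynomial growth condition \eqref{eq:growth} can be removed.

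\appendix
\section{Proofs of Lemmas and Theorems}\label{sec:proofs}

We write $x\lesssim y$ for $x\le K^Cy$. We use two elementary norm bounds. First, a matrix with at most $\kappa$ nonzeros in each row and column, all of magnitude at most $t$, has norm at most $\kappa t$. Second, if $V$ has at most $\kappa$ nonzeros in each column and its rows $V_j$ have norm at most $t$, then
\begin{equation}\label{eq:rows}
\|V\|\le\sqrt\kappa\,t .
\end{equation}
Indeed, $\|Vx\|^2\le t^2\sum_j\sum_{i\in\operatorname{supp}V_j}|x_i|^2\le\kappa t^2\|x\|^2$.

\begin{proof}[Proof of Lemma~\ref{lem:prep}]
(a) Let $\sigma(x)=\max(|x|,\lambda)$. Divide $[-1,1]$ into $O(\log(1/\lambda))$ intervals, each of length at most one eighth of the minimum of $\sigma$ on it. From each interval that meets $\Sigma$, choose a point $x_j\in\Sigma$, and put $\sigma_j=\sigma(x_j)$. Take the closed axis-parallel square with center $x_j$ and side $\sigma_j/2$.

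The union of these squares contains the disc of radius $\sigma(x)/9$ around every $x\in\Sigma$. Since the squares are centered on the real axis, its boundary consists of $O(\log(1/\lambda))$ segments, each on a side of one square. For $x\in\Sigma$, Cauchy's formula gives $f(x)$ as the integral of $f(z)/(2\pi\mathrm i(z-x))$ over this boundary.

Let $z$ lie on a boundary segment of square $j$, and let $x\in\Sigma$. If $|z-x|\le\sigma_j/8$, then $|x-x_j|\le\sigma_j/2$, so $\sigma(x)\ge\sigma_j/2$. In all cases, therefore, $|z-x|\ge\sigma_j/18$. It follows that $f(z)/(z-x)$ is analytic and bounded by $72/\sigma_j$ within distance $\sigma_j/36$ of the segment.

After the segment is mapped to $[-1,1]$, the integrand, including the Jacobian, is bounded by an absolute constant in the Bernstein ellipse with parameter $1.1$. For such integrands, the $q$-point Gauss--Legendre rule has error $O(1.1^{-2q})$ \cite[Theorem~19.3]{Trefethen}. With $q=O(L)$, the total error is at most $\tau/2$. The resulting poles and weights satisfy $|z_l|\le3/2$, $|w_l|\le1/2$ and $\operatorname{dist}(z_l,\Sigma)\ge\lambda/18$. Rounding them to $O(L)$ bits gives (a).

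(b) By \eqref{eq:growth}, the magnitudes of the dropped elements in a row sum to at most
\[
e^{-\alpha\rho/2}\,c\gamma\sum_{q\ge1}q^\beta e^{-\alpha(q-1)/2}=O(e^{-\alpha\rho/2}).
\]
By symmetry, this also bounds the norm of the dropped part. At most $\gamma\rho^\beta$ elements per row are rounded, and (b) follows.

(c) We have $(H-z_lS)^{-1}=S^{-1/2}(\hat H-z_lI)^{-1}S^{-1/2}$. Hence
\[
\|(H-z_lS)^{-1}\|\le20\lambda^{-2},\qquad
\Bigl\|D-\sum_lw_l(H-z_lS)^{-1}\Bigr\|\le\tau/\lambda .
\]
The matrix $A_l$ differs from $H-z_lS$ by at most $3\tau\le\lambda^2/40$. Both claims now follow from the resolvent identity.

(d) Since $\|A_l\|\le6$, we may expand
\[
A_l^{-1}=\frac1{36}\sum_{q\ge0}\Bigl(I-\frac{A_l^*A_l}{36}\Bigr)^qA_l^* .
\]
By (c), keeping $O(\lambda^{-4}L)$ terms leaves an error $\lesssim\tau$. Thus $D=D_1+E$, where $D_1$ has range $\ell_0\lesssim1$ and $\|E\|\lesssim\tau$. Put $\kappa_0=\lceil\gamma\ell_0^\beta\rceil$.

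The part of $D$ beyond distance $\ell_0$ equals the corresponding part of $E$, so it has norm at most $(1+\kappa_0)\|E\|$. Let $\tilde D$ retain those elements of $D$ that lie within distance $\ell_0$ and exceed $\tau$ in magnitude. Then $\|D-\tilde D\|\le(1+\kappa_0)\|E\|+\kappa_0\tau\lesssim\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $\delta>1$ the claim follows from $\|Z\|\le M$, so let $\delta\le1$. Let $P_r$ project onto the indices within distance $r$ of $\Gamma$. For $q=0,\dots,k$, put
\[
r_q=(q+1)s,\qquad t_q=100M^5\delta^{\,2^{q-k}},
\]
and let $n_q$ be the number of rows of $P_{r_q}ZP_{r_q}$ with norm at least $t_q$. We will prove that
\begin{equation}\label{eq:rec}
n_q\le\frac{7\kappa m}{b}\,n_{q+1},\qquad q=0,\dots,k-1 .
\end{equation}
By \eqref{eq:growth}, $n_k\le2\gamma((k+1)s)^\beta$. Then \eqref{eq:rec} and \eqref{eq:b} give $n_0<1$, which proves the lemma.

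Fix $q$, and write $t=t_q$ and $t'=t_{q+1}$. Note that $\delta\le t'=t^2/(100M^5)$.

\emph{Step 1: a shell with few significant rows.}
The interval $(r_q,r_{q+1}]$ is the disjoint union of $b$ intervals of the form $(r-\rho,r+\rho]$. Each defines a shell of indices around $\Gamma$. One of these shells contains $h\le n_{q+1}/b$ of the rows counted by $n_{q+1}$. For the corresponding $r$, set
\[
P=P_r,\qquad Y=PZP,\qquad V=(P_{r+\rho}-P_{r-\rho})ZP_{r+\rho}.
\]
All but at most $h$ rows of $V$ have norm less than $t'$. By \eqref{eq:rows}, $V$ is within $Mt'$ of a matrix of rank at most $h$.

\emph{Step 2: $Y$ satisfies the commutation relation up to low rank.}
The commutators $[H_0,P]$ and $[S_0,P]$ have norm at most $2$, and their nonzero rows and columns lie in the shell. Also, $PH_0=PH_0P_{r+\rho}$. Substituting $H_0P=PH_0+[H_0,P]$ and $PS_0=S_0P-[S_0,P]$ gives
\[
H_0YS_0=PH_0ZS_0P-PH_0V^T[S_0,P]+[H_0,P]VPS_0 .
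\]
Subtract the transpose of this identity. The matrix
\[
W=H_0YS_0-S_0YH_0
\]
is then the sum of $P(H_0ZS_0-S_0ZH_0)P$ and four further terms. Each of these is $V$ or $V^T$ multiplied by two factors of norm at most $2$. By \eqref{eq:hom} and Step 1, $W$ is within $\delta+16Mt'\le17Mt'$ of a matrix of rank at most $4h$.

\emph{Step 3: $Y$ has low numerical rank.}
The definition of $W$ gives $A_lYS_0=W+S_0YA_l$, and so
\[
YS_0Z_l=A_l^{-1}\bigl(WZ_l+S_0YA_lZ_l\bigr).
\]
Since $Y=Y\Pi$, we have $\|S_0YA_lZ_l\|\le2M\delta$. Hence $YS_0Z_l$ is within $19M^3t'$ of a matrix of rank at most $4h$. We sum over $l$ and use the last inequality in \eqref{eq:hom}. It follows that $YS_0Z$ is within $19M^4t'+2M\delta\le21M^4t'$ of a matrix of rank at most $4mh$.

Next,
\[
YS_0Y=YS_0ZP-YS_0(I-P)VP,
\]
and the last term is within $2M^2t'$ of a matrix of rank at most $h$. Thus $YS_0Y$ is within $23M^4t'$ of a matrix of rank at most $g=5mh$. Because $Y$ is symmetric and $S_0\succeq M^{-1}I$, we have $Y^2\preceq M\,YS_0Y$. The singular values of $Y$, in decreasing order, therefore satisfy
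\[
\sigma_{g+1}(Y)^2\le23M^5t'\le t^2/4 .
\]
In other words, there is an orthogonal projector $Q$ of rank at most $g$ with $\|Y(I-Q)\|\le t/2$.

\emph{Step 4: $Y$ has few significant rows.}
Since $r\ge r_q$, the matrix $Y$ has at least $n_q$ rows of norm at least $t$. Form a matrix $U$ from $n_q$ such rows, each scaled to unit norm. By \eqref{eq:rows}, $\|U\|^2\le\kappa$. Every row of $U(I-Q)$ has norm at most $1/2$, so
\[
\tfrac34n_q\le\|UQ\|_F^2\le g\|U\|^2\le5\kappa mh .
\]
Together with $h\le n_{q+1}/b$, this proves \eqref{eq:rec}.
\end{proof}

In the next three proofs we replace $\kappa$ by $\min(\kappa,\kappa_0)$, which can only decrease the radii, and we use sparsity only through the matrix $\tilde D$ of Lemma~\ref{lem:prep}. We take $\ell$, $\kappa_1$ and $R$ from Algorithm~\ref{alg:fit}. All these numbers are $\lesssim1$. We also have
\[
\|H_0\|,\|S_0\|\le2,\qquad S_0\succeq\tfrac12\lambda I,\qquad\|D\|\le2/\lambda .
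\]
By Lemma~\ref{lem:prep} and the identity $HDS=SDH$, the trial solution
\begin{equation}\label{eq:true}
X=\tilde D,\qquad X_l=w_lA_l^{-1}
\end{equation}
has norms $\lesssim1$ and residuals $\lesssim\tau$, for every $\Pi$. Each application of Lemma~\ref{lem:key} below has $M\lesssim1$.

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Let $d(i,j)>\ell$, so that $N(i,\ell/2)$ and $N(j,\ell/2)$ are disjoint. Let $J$ be the diagonal matrix that equals $-1$ on the first ball and $1$ elsewhere. Take $\Gamma=\{i,j\}$ and $s=s(\kappa)$ in Lemma~\ref{lem:key}.

Since $\ell/2=(k+1)s+\rho$, the sign is constant within distance $\rho$ of each index selected by $\Pi$. Hence $\Pi H_0J=J\Pi H_0$ and $\Pi S_0J=J\Pi S_0$. Conjugating the matrices in \eqref{eq:true} by $J$ therefore conjugates their residuals by $J$. Consequently,
\[
Z=\tilde D-J\tilde DJ,\qquad Z_l=w_l(A_l^{-1}-JA_l^{-1}J)
\]
satisfy \eqref{eq:hom} with $\delta\lesssim\tau$.

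The matrix $Z$ has at most $\kappa$ nonzeros per row, and $Z_{ij}=2\tilde D_{ij}$. Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:far}
|\tilde D_{ij}|\lesssim\tau^\nu\qquad\text{whenever }d(i,j)>\ell .
\end{equation}
Let $\bar D$ be $\tilde D$ with all these elements removed. At most $\kappa$ nonzeros are removed from each row and column, so $\|D-\bar D\|\lesssim\tau^\nu$. The bound on the range $\ell$ follows from \eqref{eq:s}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Use the same poles, weights, cutoff and rounding rule for both problems. Choose the least $b$ that satisfies \eqref{eq:b} with $2\kappa$ in place of $\kappa$ and for which $s=2\rho b\ge\ell$. Take $\Gamma=\{i\}$.

If the constant in the theorem is large enough, the two problems coincide on the ball $N(i,(k+1)s+\rho)$. Then $\Pi H_0=\Pi H_0'$ and $\Pi S_0=\Pi S_0'$, so the two problems define the same residuals \eqref{eq:res}. The difference of their trial solutions \eqref{eq:true} satisfies \eqref{eq:hom} with $\delta\lesssim\tau$, and $Z=\tilde D-\tilde D'$ has at most $2\kappa$ nonzeros per row.

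Lemma~\ref{lem:key} gives $|Z_{ji}|\lesssim\tau^\nu$ for $j\in N(i,s)$. For the remaining $j$, the same bound follows from \eqref{eq:far}, applied to each problem. Hence $\|Ze_i\|\lesssim\tau^\nu$, and Lemma~\ref{lem:prep}(d) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix $i$, and let $P_B$ project onto the indices in $B$. By the proof of Theorem~\ref{thm:decay}, the matrix $\bar D$ has range $\ell$, and the trial solution $(\bar D,w_lA_l^{-1})$ has residuals $\lesssim\tau^\nu$. Since $\Pi H_0P_B=\Pi H_0$ and $\Pi S_0P_B=\Pi S_0$, the same bound holds for the residuals of
\[
\bigl(P_B\bar DP_B,\ w_lP_BA_l^{-1}P_B\bigr).
\]
This restricted solution is allowed in the minimization. As $|B|\lesssim1$ and $\tau^\nu/2\le\xi\le\tau^\nu$, its objective value is $\lesssim\tau^{2\nu}$.

The minimizer $(X,X_l)$ therefore has residuals $\lesssim\tau^\nu$ and satisfies $\|X_l\|\lesssim1$. The bound on $E_{\rm s}$ then gives $\|X\|\lesssim1$. Thus
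\[
Z=X-\bar D,\qquad Z_l=X_l-w_lA_l^{-1}
\]
satisfy \eqref{eq:hom} with $\delta\lesssim\tau^\nu$. The matrix $Z$ has range $\ell$, and hence at most $\kappa_1$ nonzeros per row.

Apply Lemma~\ref{lem:key} with $\Gamma=\{i\}$ and $s=s(\kappa_1)\ge\ell$. Every element in column $i$ of $Z$ is $\lesssim\tau^{\nu^2}$ in magnitude. This holds for each $i$, so $D_{\rm out}-\bar D$ has range $\ell$ and elements $\lesssim\tau^{\nu^2}$. Its norm is then also $\lesssim\tau^{\nu^2}$, which proves the error bound.

By \eqref{eq:growth} and \eqref{eq:s}, both $R+\rho$ and $|B|$ are at most $(\kappa L)^C$. The least squares problem has $O(m|B|^2)$ real unknowns and equations, with rational data of $O(L)$ bits. Its quadratic part is positive definite, because it controls every $X_l$ and $X-\sum_lX_l$. A nonsingular rational linear system can be solved exactly in time polynomial in its bit length \cite{Edmonds}. Applying this to the normal equations gives the operation count.
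\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The quantity $L^C\tau^{\nu^2/2}$ is bounded by a constant. All three errors are therefore $O(\lambda^{-C}\tau^{\nu^2/2})$. Since $\varepsilon\lambda\le1/4$, this is at most $\varepsilon$ for $\tau=(\varepsilon\lambda)^a$ with a sufficiently large constant $a\ge6$. This proves (a).

In (b), statement (i) implies (ii) by (a). Conversely, an element of $D_n$ larger than $n^{-q}$ in magnitude must be nonzero in any approximation with error $n^{-q}$, and writing it takes at least one operation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Let $\psi$ equal $(1,1/p,\dots,1/p)$ on the indices $u_j$ and zero on the indices $v_j$. Then $\|\psi\|\le\sqrt2$ and $(D\psi)_{v_0}=-1/2$. The vector $H\psi$ is supported on $v_{p-1}$, which has position $p$.

(a) The ball consists of $u_0,\dots,u_r$ and $v_0,\dots,v_{r-1}$. The restriction $\psi_B$ satisfies $H_B\psi_B=0$, so $g(H_B)\psi_B=g(0)\psi_B$ vanishes at $v_0$. The claim follows from $\|\psi_B-e_{u_0}\|\le p^{-1/2}$.

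(b) For $1\le q<p$, the vector $H^q\psi$ is supported on indices $u_j,v_j$ with $j\ge p-q$. Hence $(g(H)\psi)_{v_0}=0$, and $\|g(H)-D\|\ge1/(2\sqrt2)$.

(c) By (b), $t\ge1$. Suppose that each $X_q$ with $q<t$ is within $\delta=2^{-t-4}$ of a matrix of range $\ell=(p-2)/t$. Let $x_q$ be the corresponding scalar iterates, starting from $x_0=1/2$, and put $y_q=(X_q-x_qI)\psi$. Then $\|y_q\|\le\sqrt2$. The vector $y_{q+1}$ is obtained by multiplying $y_q$ by $X_q+x_qI$ or by $(2-x_q)I-X_q$, and both matrices have norm at most $2$.

Let $\eta_q$ be the norm of the part of $y_q$ at positions up to $p-1-q\ell$. Then $\eta_0=0$ and $\eta_{q+1}\le2\eta_q+\sqrt2\,\delta$, so $\eta_t\le\sqrt2/16$. Since $v_0$ has position $1=p-1-t\ell$, we obtain $|(X_t\psi)_{v_0}|\le\sqrt2/16$. Therefore
\[
\|X_t-D\|\ge\frac1{2\sqrt2}-\frac1{16}>\frac14,
\]
which is a contradiction.
\end{proof}

\end{document}
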